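# Scale-Free Sample Complexity of Learning Mahalanobis Distance Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned metric should undo the arbitrary scales on which features are measured, yet standard generalization bounds for metric learning grow with the radius of the data and the norm of the metric. We remove both restrictions. For each bounded monotone distance-based loss, we determine the worst-case rate of uniform convergence up to universal constants, for all dimensions $D\ge2$ and sample sizes $m\ge D$. The rate is an explicit function of the modulus of continuity of the loss in the *logarithm* of the distance. When the penalties for similar and dissimilar pairs sum to one, it is also the minimax rate of excess error. For the usual ramp loss with slope $\lambda$ and distance limit $L$, uniform convergence to accuracy $\epsilon$ takes $\Theta(D\min\{D,(1+\lambda L)^2\}/\epsilon^2)$ samples. This strengthens the distance-based upper and lower bounds of Verma and Branson (2015) and closes a polynomial gap between them.

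## 1 Introduction

Learning methods that compare observations depend on the distance they are given. Raw measurements come in unrelated units, and an irrelevant feature can dominate the Euclidean distance just because its values are large. *Metric learning* addresses this by fitting a linear map $M$ under which observations with equal labels are close and the others are far apart. Since $M$ can absorb any rescaling of the features, one would hope that the number of examples needed does not depend on their scale.

Existing guarantees do depend on it. For data in a ball of radius $B$ in $\mathbb R^D$, matrices of unit spectral norm and a $\lambda$-Lipschitz loss, Verma and Branson (2015, Lemma 1) bound the generalization gap on $m$ pairs by

$$O\Big(\lambda B^2\sqrt{D\ln(1/\delta)/m}\Big).\tag{1}$$

They also give a lower bound of $\Omega(D/\epsilon^2)$ samples for empirical risk minimization. That lower bound uses $B=1$ and $\lambda=D/4$, for which (1) asks for order $D^3/\epsilon^2$ samples. Counting parameters brings this down only to $D^2/\epsilon^2$. So when do order $D$ examples suffice, and when must one pay for all $D^2$ parameters?

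We answer this separately for every bounded monotone loss. What matters is how much the loss can change when a distance is *multiplied* by a factor close to one. Theorem 1 gives an upper bound in these terms, valid for all matrices and all distributions. It assumes no bounded support, moments or continuity, and has no logarithmic factors in $D$ or $m$. Theorem 2 gives a matching lower bound for each such loss. For complementary losses the lower bound applies to every learning algorithm.

We then evaluate the rate for specific losses. For the loss in Verma and Branson's lower bound, the sample complexity is $\Theta((D+\ln(1/\delta))/\epsilon^2)$ (Corollary 3). Other losses produce every exponent of $D$ between one and two, and convergence can be slower than $m^{-1/2}$ until $m$ reaches $D^2$ (Corollary 4). An extension to non-monotone losses recovers (1) (Lemma 5).

## 2 Preliminaries

Let $\mathcal D$ be an arbitrary distribution on $\mathbb R^D\times\{0,1\}$. A matrix $M\in\mathbb R^{D\times D}$ defines the squared distance $\rho_M(x,x')=\|M(x-x')\|^2$. Write $\mathcal M=\{M:\sigma_{\max}(M)=1\}$ for the class used by Verma and Branson. Our upper bounds hold over all matrices, and our lower bounds hold already over $\mathcal M$. The letters $c,C$ denote positive universal constants that may change from line to line.

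**Distance-based error.** Given a loss $\phi$, put

$$\mathrm{err}(M,\mathcal D)=\mathbb E\,\phi\big(\rho_M(x,x'),\mathbf 1[y=y']\big),$$

where $(x,y)$ and $(x',y')$ are independent draws from $\mathcal D$. A paired sample $S_m$ consists of $2m$ independent draws grouped into $m$ pairs, and $\mathrm{err}(M,S_m)$ is the average loss on these pairs.

**Monotone losses.** We call $\phi:[0,\infty)\times\{0,1\}\to[0,1]$ *monotone* if

$$f_1(\rho)=\phi(\rho,1)-\phi(0,1)\qquad\text{and}\qquad f_0(\rho)=\phi(0,0)-\phi(\rho,0)$$

are nondecreasing and $\max\{\sup f_0,\sup f_1\}=1$. The last condition only fixes units: a bounded loss with nondecreasing $f_0,f_1$, not both zero, satisfies it after rescaling and a label-dependent shift. A monotone loss is *complementary* if $\phi(\rho,0)+\phi(\rho,1)=1$ for all $\rho$.

The main example is the ramp loss. For $\lambda>0$ and $0\le U<L$,

$$\phi^\lambda_{L,U}(\rho,1)=\min\{1,\lambda[\rho-U]_+\},\qquad \phi^\lambda_{L,U}(\rho,0)=\min\{1,\lambda[L-\rho]_+\}.$$

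It is always monotone, and it is complementary when $\lambda(L-U)=1$.

**Multiplicative modulus.** For nondecreasing $f$, let

$$\omega_f(\gamma)=\sup_{\rho>0}\,[f(e^\gamma\rho)-f(\rho)].$$

For a monotone loss, let $\omega=\max\{\omega_{f_0},\omega_{f_1}\}$. For real $k\ge1$ and for $m\ge D$, define

$$\kappa(k)=1+\sqrt k\;\omega\big(1/\sqrt k\big),\qquad r_\phi(D,m)=\kappa\Big(\min\Big\{D,\frac mD\Big\}\Big)\sqrt{\frac Dm}.$$

Since $\omega$ is nondecreasing and subadditive, $\kappa(k')\le2\kappa(k)$ whenever $1\le k'\le k$.

## 3 Learning an Unconstrained Metric from Samples

### 3.1 Upper-Bound Analysis

The quantity $r_\phi$ controls the generalization gap of all metrics at once.

**Theorem 1.** *Let $\phi$ be monotone, let $\mathcal D$ be any distribution, and let $m\ge D$. With probability at least $1-\delta$,*

$$\sup_{M\in\mathbb R^{D\times D}}\big|\mathrm{err}(M,\mathcal D)-\mathrm{err}(M,S_m)\big|\le C\,r_\phi(D,m)+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

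Consequently, an empirical risk minimizer over any class of matrices has error within twice this amount of the best in that class. Uninformative features affect the bound through their number only, however large or heavy-tailed they are. The proof uses only that the labelled pairs are i.i.d., so it also covers any number of classes.

### 3.2 Lower-Bound Analysis

The rate cannot be improved for any monotone loss.

**Theorem 2.** *Let $\phi$ be monotone and let $m\ge D\ge2$.*

*(i) There is a finitely supported $\mathcal D$ such that*

$$\mathbf P\Big[\sup_{M\in\mathcal M}\big|\mathrm{err}(M,\mathcal D)-\mathrm{err}(M,S_m)\big|\ge c\,r_\phi(D,m)\Big]\ge c.$$

*(ii) Suppose that $\phi$ is complementary. Let $\mathcal A$ be any algorithm, possibly randomized, that sees all $2m$ labelled points and returns a matrix. There is a finitely supported $\mathcal D$ such that*

$$\mathbf P\Big[\mathrm{err}(\mathcal A(S_m),\mathcal D)-\inf_{M\in\mathcal M}\mathrm{err}(M,\mathcal D)\ge c\,r_\phi(D,m)\Big]\ge c.$$

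Part (ii) needs some assumption beyond monotonicity. If dissimilar pairs are never penalized, then $M=0$ is optimal and no data are needed.

## 4 Losses with Gradual and Abrupt Transitions

### 4.1 Ramp Losses

For the ramp, the factor $\lambda B^2$ in (1) can be replaced by $1+\lambda L$, which depends on the loss alone.

**Corollary 3.** *Let $\phi=\phi^\lambda_{L,U}$, $D\ge2$ and $d_\star=D\min\{D,(1+\lambda L)^2\}$. Then*

$$r_\phi(D,m)=\Theta\big(\min\{1,\sqrt{d_\star/m}\}\big).$$

*If also $\lambda(L-U)=1$ and $\epsilon,\delta\le c$, the number of pairs necessary and sufficient to guarantee excess error at most $\epsilon$ with probability $1-\delta$ is*

$$\Theta\Big(\frac{d_\star+\ln(1/\delta)}{\epsilon^2}\Big).$$

*This holds whether the comparison class is $\mathcal M$ or all of $\mathbb R^{D\times D}$.*

Verma and Branson's lower bound takes $U=0$, $L=4/D$ and $\lambda=D/4$. Then $\lambda L=1$ and $d_\star=\Theta(D)$, so Corollary 3 improves the sample size given by (1) by a factor of order $D^2$. The dependence on $D$ becomes quadratic once $\lambda L$ reaches order $\sqrt D$.

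### 4.2 Hölder Losses

Losses that are not Lipschitz have two regimes of convergence.

**Corollary 4.** *For $0<a\le1$, let $\phi$ be the complementary loss with $\phi(\rho,1)=\min\{1,[\rho-1]_+^a\}$. Its minimax rate is*

$$r_\phi(D,m)=\begin{cases}\Theta\big((D/m)^{a/2}\big)&\text{if }D\le m\le D^2,\\[2pt] \Theta\big(\sqrt{D^{2-a}/m}\big)&\text{if }m\ge D^2.\end{cases}$$

Thus any fixed accuracy takes order $D$ samples, while very high accuracy takes order $D^{2-a}/\epsilon^2$.

### 4.3 Non-Monotone Losses

**Lemma 5.** *Suppose that $\phi$ takes values in an interval of length $R$. Suppose also that, for both $Y$, the function $\phi(\cdot,Y)$ has total variation at most $R$ on $[0,\infty)$ and is $\ell$-Lipschitz in $\ln\rho$ on $(0,\infty)$. Then for every $\mathcal D$, with probability at least $1-\delta$,*

$$\sup_{M\in\mathbb R^{D\times D}}\big|\mathrm{err}(M,\mathcal D)-\mathrm{err}(M,S_m)\big|\le C(R+\ell)\sqrt{\frac Dm}+R\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

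In the setting of (1), all squared distances are at most $4B^2$, so the loss may be held constant beyond that point. A $\lambda$-Lipschitz loss of size $O(\lambda B^2)$ then has $R,\ell=O(\lambda B^2)$, and (1) follows.

## 5 Discussion and Conclusion

Earlier analyses of metric learning mostly control complexity through norms. Cao, Guo and Ying (2016) bound Rademacher averages for several matrix regularizers, and Mason, Jain and Nowak (2017) treat low-rank and sparse metrics learned from triplets. Kozdoba and Mannor (2021) extend norm-based bounds to nonlinear embeddings. Palias and Kabán (2023) adapt (1) to randomly compressed data. Such bounds, like Verma and Branson's Frobenius-norm refinement, can be smaller than ours on suitably restricted classes. They do not apply when the data and the metric are unrestricted.

The work closest in spirit concerns contrastive learning on $n$ items with a multiplicative margin $\alpha$. Alon et al. (2024) obtain a sample bound of $\tilde O(n/\alpha^2)$ by dimension reduction. Arvanitakis et al. (2026) prove the optimal VC bound $\Theta(n/\alpha^2)$, for margins that are not too small, by reducing to one-dimensional embeddings. The quantity $D(1+\lambda L)^2$ in Corollary 3 is the counterpart of theirs, and our proof also passes to one dimension. Their results concern triplet classification at a given margin. Theorems 1 and 2 determine the rate for an arbitrary monotone loss on $\mathbb R^D$, which may vary on many scales at once.

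Our reduction to one dimension is Gaussian rounding, in the tradition of Goemans and Williamson (1995). Depersin and Lecué (2022) use it to extend deviation bounds from vectors to positive semidefinite matrices. Rounding controls a smoothed copy of the loss. This suffices for the ramp, but it loses the fine structure of a general loss. We recover that structure from an entropy bound for the functions $u\mapsto e^{\mathrm i\ln|w\cdot u|}$ (Lemma 9), which is the main technical contribution and is new to our knowledge. Its proof borrows the rank argument for entrywise matrix powers (Alon, 2009), restricted invertibility (Bourgain and Tzafriri, 1987; Spielman and Srivastava, 2012), and the coordinate sampling argument of Dudley (1978). The lower bound uses the classical device of slightly biased labels, as Verma and Branson's does.

We have not determined the minimax excess error of monotone losses that are not complementary; for these we characterize uniform convergence only. We also do not treat Verma and Branson's classifier-based framework.

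## A Appendix: Proofs

Identify $\mathbb C^m$ with $\mathbb R^{2m}$. For a bounded set $T$ in $\mathbb R^m$ or $\mathbb C^m$, let $\mathcal G(T)=m^{-1}\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g$ is standard Gaussian. Let $\mathcal N(T,\eta)$ be the least number of closed $\eta$-balls, with arbitrary centres, that cover $T$ in the norm $\|t\|_m=\|t\|/\sqrt m$. The symbols $\sigma_i,\tau_i$ denote independent uniform signs. Given $u_1,\dots,u_m\in\mathbb R^D$, write

$$T_f=\big\{(f(\|Mu_i\|^2))_{i\le m}:M\in\mathbb R^{D\times D}\big\}.$$

Abbreviate $k=\min\{D,m/D\}$, $\gamma=1/\sqrt k$, $\kappa=\kappa(k)$ and $r=\kappa\sqrt{D/m}$.

### A.1 Proof of Theorem 1

For a pair with difference $u=x-x'$ and label agreement $Y$, the loss equals

$$\phi(0,Y)+f_1(\|M(Yu)\|^2)-f_0(\|M((1-Y)u)\|^2).\tag{2}$$

Symmetrize and treat the three terms separately. The first contributes at most $2/\sqrt m$ to the expected supremum. By Lemma 6 and Fact 8(c), the others contribute at most $Cr$. Changing one pair changes the supremum by at most $1/m$, so McDiarmid's inequality completes the proof. ∎

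**Lemma 6 [monotone functions].** *Let $f:[0,\infty)\to[0,1]$ be nondecreasing, with $f(0)=0$ and $\omega_f\le\omega$. For $m\ge D$ and any $u_1,\dots,u_m$, we have $\mathcal G(T_f)\le Cr$.*

*Proof.* Put $b=\gamma+\omega(\gamma)=\gamma\kappa$ and

$$f_\gamma(\rho)=\frac1\gamma\int_0^\gamma f(e^s\rho)\,ds.$$

The function $f_\gamma$ is nondecreasing, vanishes at zero and is $(\omega(\gamma)/\gamma)$-Lipschitz in $\ln\rho$. Lemma 7 gives $\mathcal G(T_{f_\gamma})\le Cr$. Also $0\le f_\gamma-f\le b$. It remains to show that $\mathcal G(T_{f_\gamma-f})\le Cr$. If $m\le D^2$, then $r=b$ and this is immediate.

Suppose $m>D^2$, so that $r=bD/\sqrt m$. Sudakov's inequality gives $\ln\mathcal N(T_{f_\gamma},b)\le CD^2$. Fix a centre $z$ of this cover and $0<\eta\le1$. Let $\pi_i(t)$ be $t-z_i$ clipped to $[-2b/\eta,2b/\eta]$.

Consider an $M$ whose $f_\gamma$-vector is within $b$ of $z$, and write $\rho_i=\|Mu_i\|^2$. For all but $\eta^2m$ indices, $|f_\gamma(\rho_i)-z_i|\le b/\eta$. At those indices no clipping occurs, so

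$$f_\gamma(\rho_i)-f(\rho_i)=\pi_i(f_\gamma(\rho_i))-\pi_i(f(\rho_i)).$$

At every index both sides lie in $[0,b]$. The two vectors are therefore within $b\eta$ in $\|\cdot\|_m$.

Each clipped term is a nondecreasing function of a linear form in $M^{\mathsf T}M\in\mathbb R^{D^2}$. By Fact 8(d), each has a $b\eta$-cover of logarithmic size at most $CD^2\ln(2/\eta)$. Taking the union over centres gives

$$\ln\mathcal N(T_{f_\gamma-f},3b\eta)\le CD^2\ln(2/\eta).$$

Dudley's inequality now yields $\mathcal G(T_{f_\gamma-f})\le CbD/\sqrt m=Cr$. ∎

**Lemma 7 [functions Lipschitz in the logarithm].** *Let $f:[0,\infty)\to[0,1]$ be nondecreasing and $\ell$-Lipschitz in $\ln\rho$ on $(0,\infty)$, with $f(0)=0$. For any $u_1,\dots,u_m$, we have $\mathcal G(T_f)\le C(1+\ell)\sqrt{D/m}$.*

*Proof.* For bounded measurable $h$, define $\bar h(\rho)=\mathbb E\,h(\zeta^2\rho)$ with $\zeta\sim N(0,1)$, and

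$$T_h^1=\{(h((w\cdot u_i)^2))_{i\le m}:w\in\mathbb R^D\}.$$

If $w\sim N(0,M^{\mathsf T}M)$, then $\mathbb E\,h((w\cdot u_i)^2)=\bar h(\|Mu_i\|^2)$ for all $i$. Thus $T_{\bar h}$ lies in the closed convex hull of $T_h^1$, and $\mathcal G(T_{\bar h})\le\mathcal G(T^1_h)$. We use this twice.

First, $f(t^2)=f([t]_+^2)+f([-t]_+^2)$ is a sum of two monotone functions of $t$. Facts 8(a) and 8(d) give $\mathcal G(T_{\bar f})\le C\sqrt{D/m}$.

Second, let $h(\rho)=\rho^{\mathrm i/2}$, with $h(0)=0$. Then $\bar h=c_0h$, where

$$c_0=\mathbb E|\zeta|^{\mathrm i}=2^{\mathrm i/2}\,\Gamma\big(\tfrac{1+\mathrm i}2\big)/\sqrt\pi\ne0.$$

Lemma 9 applies to the subspace $\{(w\cdot u_i)_i:w\in\mathbb R^D\}$. With Dudley's inequality it gives $\mathcal G(T_h)\le|c_0|^{-1}\mathcal G(T_h^1)\le C\sqrt{D/m}$.

We now compare the increments of $f$ with those of $h$ and $\bar f$. Let $0\le\rho<\rho'$. If $\rho'\le16\rho$, then

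$$f(\rho')-f(\rho)\le\ell\ln(\rho'/\rho)\le\pi\ell\,|h(\rho')-h(\rho)|.$$

If $\rho'>16\rho$, use the events $1\le|\zeta|\le2$ and $\frac12\le|\zeta|<1$, each of probability greater than $1/4$. Monotonicity gives

$$\bar f(\rho')-\bar f(\rho)\ge\tfrac14[f(\rho')-f(4\rho)]+\tfrac14[f(4\rho)-f(\rho)]=\tfrac14[f(\rho')-f(\rho)].$$

By Fact 8(b), $\mathcal G(T_f)\le\pi\ell\,\mathcal G(T_h)+4\mathcal G(T_{\bar f})$. ∎

**Fact 8 [standard inequalities].** Parts (a)–(c) can be found in Vershynin (2018, Chapters 6–8).

(a) *(Sudakov, Dudley.)* For every $\eta>0$,
$$c\,\eta\sqrt{\ln\mathcal N(T,\eta)}\le\sqrt m\,\mathcal G(T)\le C\int_0^\infty\sqrt{\ln\mathcal N(T,s)}\,ds.$$

(b) *(Sudakov–Fernique.)* If $\|a_\theta-a_{\theta'}\|^2\le\|b_\theta-b_{\theta'}\|^2+\|b'_\theta-b'_{\theta'}\|^2$ for all $\theta,\theta'$, then $\mathcal G(\{a_\theta\})\le\mathcal G(\{b_\theta\})+\mathcal G(\{b'_\theta\})$.

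(c) If $0\in T\subset\mathbb R^m$, then $\mathbb E\sup_{t\in T}|\sum_i\sigma_it_i|\le Cm\,\mathcal G(T)$. Multiplying each $\sigma_i$ by a fixed $a_i$ multiplies the left side by at most $\max_i|a_i|$.

(d) Let $h_i:\mathbb R\to[-b,b]$ be monotone, let $a_i\in\mathbb R^p$, and let $T=\{(h_i(\theta\cdot a_i))_i:\theta\in\mathbb R^p\}$. Then $\ln\mathcal N(T,\eta)\le Cp\ln(2b/\eta)$ for $0<\eta\le b$.

Part (d) is the pseudo-dimension bound of Haussler (1995). The pseudo-dimension is at most $p$, because each nontrivial superlevel set $\{\theta:h_i(\theta\cdot a_i)>t\}$ is a half-space.

### A.2 The Entropy of Logarithmic Phases

Define $\chi(t)=e^{\mathrm i\ln|t|}$ for $t\neq0$, and $\chi(0)=0$. Then $\chi(st)=\chi(s)\chi(t)$. Functions, products and quotients of vectors are taken coordinatewise.

**Lemma 9.** *For every subspace $V\subset\mathbb R^m$ of dimension at most $D$ and every $0<\eta\le1$,*

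$$\ln\mathcal N(\chi(V),\eta)\le CD\ln(2/\eta).$$

*Proof.* Let $H_N(d,\eta)$ be the supremum of $\ln\mathcal N(\chi(V),\eta)$ over subspaces $V\subset\mathbb R^N$ of dimension at most $d$. For $N\ge D$, apply Lemma 10 repeatedly with

$$d_0=D,\qquad d_{j+1}=\lfloor15d_j/16\rfloor,\qquad\theta_j=\eta d_j/(16D),$$

stopping when $d_j=0$. Since $H_N(0,0)=0$ and $\sum_j\theta_j\le\eta$,

$$H_N(D,\eta)\le C\sum_{j:\,d_j>0}d_j\Big(\ln\frac{16eN}{D\eta}+2\ln\frac D{d_j}\Big)\le CD\ln\frac{eN}{D\eta}.\tag{3}$$

The last step uses $d_j\ln(D/d_j)\le2\sqrt{Dd_j}$ and the geometric decay of $d_j$.

To remove the dependence on $N$, take $q$ elements of $\chi(V)$ at pairwise distances greater than $\eta$. Sample $N=D+\lceil C\eta^{-4}\ln q\rceil$ coordinates with replacement. By Hoeffding's inequality and a union bound, some sample keeps all pairwise distances greater than $\eta/2$. Hence $\ln q\le H_N(D,\eta/4)$.

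With $x=(\ln q)/D$, inequality (3) gives $x\le C\ln(C(1+x)/\eta^5)$, so $x\le C\ln(2/\eta)$. A maximal separated set is a cover, which proves the lemma. ∎

**Lemma 10 [reducing the dimension].** *For $1\le d\le N$, $0<\theta\le1$ and $\eta\ge0$,*

$$H_N(d,\eta+\theta)\le H_N(\lfloor15d/16\rfloor,\eta)+Cd\ln\frac{eN}{d\theta}.$$

**Proof overview.** We group the vectors $v\in V$ according to the subspace $\{x/v:x\in V\}$. Within a group, the phases on coordinates of high leverage lie near a space of dimension $O(d)$. On the other coordinates, $v$ can be replaced by a vector from one of a few smaller subspaces.

*Proof.* The vectors of $V$ have at most $\sum_{j\le d}2^j\binom Nj\le(2eN/d)^d$ sign patterns in $\{-,0,+\}^N$, by the usual count of faces of a hyperplane arrangement. It therefore suffices to cover the vectors with one nonzero pattern.

Let $I$ be the support of that pattern. Flip coordinate signs so that these vectors are positive on $I$, and replace $V$ by their span in $\mathbb R^I$. The claimed bound is nondecreasing in $d$, so we may assume $\dim V=d$. Let $V_+$ be the set of positive vectors in $V$, and put

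$$\varepsilon=\Big(\frac{\theta^2d}{700N}\Big)^2.$$

**Step 1: forming groups.** For $v\in V_+$, let $W_v=\{x/v:x\in V\}$. Fix a basis matrix $Q$ of $V$. Let $\Psi(v)$ be the vector of $d\times d$ minors of $\mathrm{diag}(1/v)Q$, normalized to unit length. The number $K(v,v')=\langle\Psi(v),\Psi(v')\rangle$ is positive. By Cauchy–Binet, it is the product of the cosines of the principal angles between $W_v$ and $W_{v'}$.

The vector $\Psi(v)$ is a positive multiple of

$$\Big(\det Q_J\prod_{i\in I\setminus J}v_i\Big)_{J\subset I,\ |J|=d},$$

whose entries are polynomials on $V$ of degree at most $N$. Hence, for each integer $p\ge1$, any matrix $(K(v_a,v_b)^p)_{a,b}$ has rank at most $\binom{pN+d}d\le(2epN/d)^d$.

Suppose that $q\ge2$ vectors satisfy $K(v_a,v_b)\le e^{-\varepsilon d}$ for all $a\ne b$. Take $p=\lceil\ln q/(\varepsilon d)\rceil$. The matrix has unit diagonal and off-diagonal entries in $(0,1/q]$, so its rank is $q$. With $x=(\ln q)/d$, we obtain

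$$x\le\ln(2eN/d)+\ln(1+x/\varepsilon),\qquad\text{and so}\qquad\ln q\le Cd\ln\frac{eN}{d\varepsilon}.$$

Take a maximal such family as centres, and assign each $v\in V_+$ to a centre $v_0$ with $K(v,v_0)>e^{-\varepsilon d}$. From now on fix $v_0$. Let $P$ be the orthogonal projection onto $W_{v_0}$, and let $v$ be any member of this group.

**Step 2: the relative phases vary slowly.** Put $a=\ln(v_0/v)$ and $A=\mathrm{diag}(a)$. Let $P_t$ be the orthogonal projection onto $e^{tA}W_{v_0}$, so that $P_0=P$ and $P_1$ projects onto $W_v$. For an orthonormal basis matrix $Q_0$ of $W_{v_0}$, set $F(t)=\ln\det(Q_0^{\mathsf T}e^{2tA}Q_0)$. Differentiation gives

$$F''(t)=4\,\mathrm{tr}(A^2P_t)-4\,\mathrm{tr}(AP_tAP_t)=2\sum_{i,j}(P_t)_{ij}^2(a_i-a_j)^2.$$

If $\vartheta_1,\dots,\vartheta_d$ are the principal angles between the ranges of $P$ and $P_t$, then

$$\Phi(t):=\tfrac12(F(0)+F(t))-F(t/2)=-\sum_j\ln\cos\vartheta_j.$$

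Since $F$ is convex, $\Phi$ is nondecreasing on $[0,1]$. Also $\Phi(1)=-\ln K(v,v_0)\le\varepsilon d$. Therefore

$$\|P_t-P\|_F^2=2\sum_j\sin^2\vartheta_j\le4\Phi(t)\le4\varepsilon d\qquad(0\le t\le1).\tag{4}$$

Moreover, $\Phi(1)=\frac12\int_0^1\min\{t,1-t\}F''(t)\,dt$, so some $t\in[0,1]$ has $F''(t)\le8\varepsilon d$.

Let $z=\chi(v)/\chi(v_0)=e^{-\mathrm ia}$. We have $|z_i-z_j|\le\min\{2,|a_i-a_j|\}$. Using this $t$, the triangle inequality and (4),

$$\Big(\sum_{i,j}P_{ij}^2|z_i-z_j|^2\Big)^{1/2}\le\sqrt{F''(t)/2}+2\|P_t-P\|_F\le6\sqrt{\varepsilon d}.\tag{5}$$

**Step 3: coordinates of high leverage.** The space $W_{v_0}$ contains the all-ones vector, so every $P_{ii}$ is positive. Define

$$G_{ij}=\frac{P_{ij}^2}{\sqrt{P_{ii}P_{jj}}},\qquad\tilde z_i=\sqrt{P_{ii}}\,z_i.$$

The matrix $G$ is positive semidefinite by the Schur product theorem, and its trace is $d$. Since $\sum_jP_{ij}^2=P_{ii}$, every complex vector $z$ satisfies

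$$\sum_{i,j}P_{ij}^2|z_i-z_j|^2=2\,\tilde z^*(\mathrm{Id}-G)\tilde z.$$

In particular $G\preceq\mathrm{Id}$.

Let $E$ be the complex span of the eigenvectors of $G$ with eigenvalue above $1/2$. It depends only on $v_0$ and has real dimension at most $4d$. For the $z$ of Step 2, we have $\|\tilde z\|=\sqrt d$, and (5) gives $\mathrm{dist}(\tilde z,E)\le6\sqrt{\varepsilon d}$. By the volume bound for nets, $\tilde z$ is within Euclidean distance $7\sqrt{\varepsilon d}$ of one of at most $(3/\sqrt\varepsilon)^{4d}$ fixed vectors.

Put $I_1=\{i:P_{ii}\ge\sqrt\varepsilon\}$. On $I_1$, divide these vectors by $\sqrt{P_{ii}}$ and multiply by $\chi(v_0)$. One of the resulting vectors approximates $\chi(v)$ on $I_1$ with squared Euclidean error at most $49\sqrt\varepsilon\,d$.

**Step 4: coordinates of low leverage.** Let $I_0=I\setminus I_1$ and $P'=P_1$. A diagonal entry of an orthogonal projection is the squared norm of its row. So (4) gives

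$$\sum_{i\in I_0}P'_{ii}\le2\sum_{i\in I_0}P_{ii}+2\|P'-P\|_F^2\le10\sqrt\varepsilon\,N.$$

By Lemma 11, there is $J\subset I$ with $|J|\ge d/8$ and $P'_{JJ}\succeq\frac d{4N}\mathrm{Id}$. For uniform $\xi\in\{\pm1\}^J$, put $y=P'_{IJ}(P'_{JJ})^{-1}\xi$. Then $y\in W_v$ and $y_J=\xi$. Also

$$\mathbb E\,y_i^2=P'_{iJ}(P'_{JJ})^{-2}P'_{Ji}\le\frac{4N}dP'_{iJ}(P'_{JJ})^{-1}P'_{Ji}\le\frac{4N}dP'_{ii},$$

where the last step uses $P'\succeq0$. Choose $\xi$ with $\sum_{i\in I_0}y_i^2\le40\sqrt\varepsilon N^2/d$. Replacing $\xi$ by $-\xi$ if necessary, we may assume that $J'=\{j\in J:\xi_j=1\}$ has at least $d/16$ elements.

The vector $v'=v(1-y)$ belongs to $V_{J'}=\{x\in V:x_{J'}=0\}$. As $P'_{JJ}$ is invertible, the coordinates in $J$ are linearly independent on $W_v$, and hence on $V$. Thus $\dim V_{J'}\le\lfloor15d/16\rfloor$. Since $|J'|\le d$, there are at most $(eN/d)^d$ possible sets $J'$.

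For all real $t$ we have $|\chi(1-t)-1|\le4|t|$. Indeed, use $|\ln(1-t)|\le2|t|$ when $|t|\le1/2$, and the trivial bound $2$ otherwise. Consequently

$$\sum_{i\in I_0}|\chi(v'_i)-\chi(v_i)|^2\le640\sqrt\varepsilon\,N^2/d.$$

**Step 5: counting.** The squared errors from Steps 3 and 4 total at most $689\sqrt\varepsilon N^2/d\le\theta^2N$. Use the vectors from Step 3 on $I_1$, an $\eta$-cover of $\chi(V_{J'})$ on $I_0$, and zero outside $I$. This approximates $\chi(v)$ within $\theta+\eta$ in $\|\cdot\|_N$.

The numbers of sign patterns, centres $v_0$, net points and sets $J'$ each have logarithm at most $Cd\ln(eN/(d\theta))$. The lemma follows. ∎

**Lemma 11 [restricted invertibility].** *Let $P$ be an orthogonal projection of rank $d\ge1$ on $\mathbb R^n$. There is a set $J$ with $|J|\ge d/8$ and $P_{JJ}\succeq\frac d{4n}\mathrm{Id}$.*

*Proof.* Spielman and Srivastava (2012) show the following. If $n$ vectors $q_i\in\mathbb R^d$ satisfy $\sum_iq_iq_i^{\mathsf T}=\mathrm{Id}$ and $0<s<1$, then some $\lfloor s^2d\rfloor$ of them have a Gram matrix with least eigenvalue at least $(1-s)^2d/n$. For $d\ge4$, apply this with $s=1/2$ to the rows of an orthonormal basis matrix of the range of $P$. For $d<4$, take the index of the largest diagonal entry. ∎

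### A.3 Proof of Theorem 2

Take $Y$, $N\le m$ and $x_1,\dots,x_N$ from Lemma 12 below. Write $f=f_Y$, $\psi_i(M)=f(\|Mx_i\|^2)$ and $\Lambda=\kappa\sqrt{DN}$. That lemma states that

$$\mathbb E\sup_{M\in\mathcal M}\sum_i\tau_i\psi_i(M)\ge c\Lambda.\tag{6}$$

In each part we exhibit a random variable $X$ with $\mathbb EX\ge cr$ and $\mathbb EX^2\le Cr^2$. The conclusion then follows from the Paley–Zygmund inequality $\mathbf P[X\ge\frac12\mathbb EX]\ge(\mathbb EX)^2/(4\mathbb EX^2)$, which holds for any real $X$ with positive mean.

**Part (i).** Give mass $1/2$ to $(0,1)$ and mass $1/(2N)$ to each $(x_i,Y)$. Let $X$ be the supremum in the statement. Theorem 1 gives $\mathbb EX^2\le Cr^2$.

Let $(Z_j)$ and $(Z'_j)$ be independent paired samples, and let $\phi_M(Z)$ denote the loss of $M$ on the pair $Z$. Then

$$2\,\mathbb EX\ge\frac1m\mathbb E\sup_{M\in\mathcal M}\sum_j\sigma_j\big(\phi_M(Z_j)-\phi_M(Z'_j)\big).$$

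Say that $j$ has type $i$ if $Z_j$ consists of the origin and $x_i$, while $Z_j'$ consists of the origin twice. This has probability $1/(8N)$. For such $j$, the loss difference is $(2Y-1)\psi_i(M)$ plus a constant.

Let $s_i$ be the sum of the $\sigma_j$ of type $i$. The law of $(s_i)$ is invariant under coordinate sign changes. Apply Jensen's inequality first to the signs of the untyped indices, and then to the magnitudes $|s_i|$. With (6), this gives

$$2\,\mathbb EX\ge\frac1m\mathbb E\sup_{M\in\mathcal M}\sum_is_i\psi_i(M)\ge\frac{\mathbb E|s_1|}m\,c\Lambda.$$

With $\mu=m/(8N)\ge1/8$, we have $\mathbb Es_1^2=\mu$ and $\mathbb Es_1^4\le3\mu^2+\mu\le11\mu^2$. Hölder's inequality gives $\mathbb E|s_1|\ge c\sqrt\mu$. Hence $\mathbb EX\ge c\kappa\sqrt{D/m}=cr$.

**Part (ii).** We first record that, for any $n\le m$ vectors $u_i$,

$$\Big(\mathbb E\sup_{M\in\mathbb R^{D\times D}}\Big|\sum_{i\le n}\sigma_if(\|Mu_i\|^2)\Big|^2\Big)^{1/2}\le C\kappa\sqrt{Dn}.\tag{7}$$

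For $n\le D$ this is trivial. For $n\ge D$, the first moment is bounded by Lemma 6, Fact 8(c) and the inequality $\kappa(k')\le2\kappa(k)$. The variance of the supremum is at most $n$, by bounded differences.

Let $a\le1/2$ be a small positive universal constant, and put $\alpha=a\sqrt{N/m}\le a$. Then $\alpha\Lambda/N=ar$. Write $\tilde y=2y-1$. For uniform $\tau\in\{\pm1\}^N$, let $\mathcal D_\tau$ give mass $1/2$ to $(0,1)$ and mass $1/(2N)$ to each $x_i$, with $\mathbb E[\tilde y\mid x_i]=-\alpha\tau_i$.

A complementary loss equals $\mathbf 1[y\ne y']+\tilde y\tilde y'f(\rho)$. Therefore, for some $e_\tau$ independent of $M$,

$$\mathrm{err}(M,\mathcal D_\tau)=e_\tau-\frac\alpha{2N}\sum_i\tau_i\psi_i(M)+\frac{\alpha^2}{4N^2}\sum_{i,j}\tau_i\tau_jf(\|M(x_i-x_j)\|^2).$$

By (7), the supremum over $M$ of the absolute value of the linear term has $L_2$ norm at most $Car$. For the quadratic term, apply (7) to the sum over $i$ for each fixed $j$. The corresponding bound is $Ca^2r$.

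Let $\hat M=\mathcal A(S_m)$, and let $X$ be its excess error. Averaging over $\tau$ as well as the sample, we get $\mathbb EX^2\le Cr^2$ and, by (6),

$$\mathbb EX\ge\frac\alpha{2N}\Big(c\Lambda-\mathbb E\sum_i\tau_i\psi_i(\hat M)\Big)-Ca^2r.\tag{8}$$

Let $t_i$ be the sum of the labels $\tilde y$ observed at $x_i$. Bayes' rule gives $\hat\tau_i:=\mathbb E[\tau_i\mid S_m]=-\tanh(t_i\,\mathrm{artanh}\,\alpha)$. Thus

$$\mathbb E\hat\tau_i^2\le4\alpha^2\,\mathbb Et_i^2\le4\alpha^2\Big(\frac mN+\frac{\alpha^2m^2}{N^2}\Big)\le8a^2.$$

So the set $J=\{i:|\hat\tau_i|>\sqrt a\}$ has $\mathbb E|J|\le8aN$.

Flipping $\tau_i$ together with the labels at $x_i$ shows that the law of $\hat\tau$ is invariant under coordinate sign changes. Hence

$$\mathbb E\sum_i\tau_i\psi_i(\hat M)=\mathbb E\sum_i\hat\tau_i\psi_i(\hat M)\le\mathbb E\sup_M\sum_i\sigma_i|\hat\tau_i|\psi_i(M).$$

Condition on the magnitudes and split the sum into $J$ and its complement. By Fact 8(c) and (7), the right side is at most

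$$C\sqrt a\,\Lambda+C\kappa\sqrt{D\,\mathbb E|J|}\le C\sqrt a\,\Lambda.$$

Now (8) gives $\mathbb EX\ge ar(c-C\sqrt a)$, which is at least a constant times $r$ when $a$ is small enough. The required probability bound holds on average over $\tau$, and so for some $\tau$. ∎

**Lemma 12 [hard point sets].** *For a monotone loss and $m\ge D\ge2$, there are $Y\in\{0,1\}$, $1\le N\le m$ and distinct nonzero $x_1,\dots,x_N\in\mathbb R^D$ such that*

$$\mathbb E\sup_{M\in\mathcal M}\sum_i\tau_if_Y(\|Mx_i\|^2)\ge c\kappa\sqrt{DN}.$$

*Proof.* We give one construction for each term of $\kappa=1+\sqrt k\,\omega(\gamma)$, and use the one for the larger term.

For the first term, choose $Y$ and $t>0$ with $f_Y(t)\ge1/2$. Let $N=D-1$ and $x_i=\sqrt t\,e_i$. Take $M$ diagonal, with $M_{ii}=\mathbf 1[\tau_i=1]$ for $i<D$ and $M_{DD}=1$. The expectation is at least $N/4\ge c\sqrt{DN}$. This also settles $D=2$, where $\kappa\le1+\sqrt2$.

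For the second term, assume $D\ge3$ and $\omega(\gamma)>0$. Choose $Y$ with $\omega_{f_Y}(\gamma)=\omega(\gamma)$, and put

$$s=\min\{\lfloor k\rfloor,\lfloor(D-1)/2\rfloor\}\ge k/4,\qquad q=\lfloor(D-1)/(2s)\rfloor,\qquad N=qs^2.$$

Then $Dk/24\le N\le Dk\le m$.

There is a universal integer $C_0\ge2$ such that a uniform $s\times s$ sign matrix has spectral norm at most $C_0\sqrt s$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). Call such a matrix *good*, and set $\beta=1/(C_0\sqrt s)$. Since $\ln\frac{1+\beta}{1-\beta}\ge\gamma/C_0$, subadditivity lets us choose $t>0$ with

$$f_Y(t(1+\beta))-f_Y(t(1-\beta))\ge\omega(\gamma)/(2C_0).$$

Form $q$ disjoint blocks of $2s$ coordinates, each split into two halves. The $N$ points are $x_{ij}=\sqrt t\,(e_i+e_j)$, with $i$ in the first half of a block and $j$ in its second half. The signs of the points in one block form an $s\times s$ matrix $\Sigma$.

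Define a block-diagonal matrix $A$. On a block where $\Sigma$ is good, it is

$$\begin{pmatrix}\mathrm{Id}&\beta\Sigma\\ \beta\Sigma^{\mathsf T}&\mathrm{Id}\end{pmatrix}.$$

On the other blocks it is the identity. On the unused coordinates, of which there is at least one, it is $2\,\mathrm{Id}$. Then $0\preceq A\preceq2\,\mathrm{Id}$ and $M=(A/2)^{1/2}\in\mathcal M$.

We have $\|Mx_{ij}\|^2=t(1+\beta\tau_{ij})$ on good blocks and $\|Mx_{ij}\|^2=t$ on the others. Goodness is invariant under $\Sigma\mapsto-\Sigma$. Each point therefore contributes at least $\frac14\cdot\omega(\gamma)/(2C_0)$ in expectation. The total is at least $cN\omega(\gamma)\ge c\sqrt k\,\omega(\gamma)\sqrt{DN}$. ∎

### A.4 Proof of Corollaries 3 and 4

For the ramp, $\rho|\partial_\rho\phi|\le1+\lambda L$ almost everywhere. Comparing $\phi(Le^{-\gamma},0)$ with $\phi(L,0)$ gives a bound in the other direction. Thus, for $0<\gamma\le1$,

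$$\tfrac12\min\{1,\lambda L\gamma\}\le\omega(\gamma)\le\min\{1,(1+\lambda L)\gamma\}.$$

Hence $\kappa(k)=\Theta(\min\{\sqrt k,1+\lambda L\})$, which gives the formula for $r_\phi$. The stated sample size suffices by Theorem 1.

For necessity, apply Theorem 2(ii) with $m=\lfloor c'd_\star/\epsilon^2\rfloor$ for a small constant $c'$. This $m$ is at least $D$ when $\epsilon$ is small. Smaller samples are also ruled out, since an algorithm may ignore data.

For the confidence term, use the distributions $\mathcal D_\tau$ of Section A.3 with $N=1$, $x_1=\sqrt L\,e_1$ and $\alpha=6\epsilon$. The error is $e_\tau-3\epsilon\tau\psi_1(M)$, and $\psi_1$ takes both values $0$ and $1$ on $\mathcal M$. An output with excess error at most $\epsilon$ therefore determines $\tau$. The two sample laws have Kullback–Leibler divergence at most $Cm\epsilon^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-Cm\epsilon^2}$, so $m\ge c\ln(1/\delta)/\epsilon^2$.

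For the loss in Corollary 4, $\gamma^a\le\omega(\gamma)\le4\gamma^a$ when $0<\gamma\le1$. The lower bound is obtained at $\rho=1$. The upper bound follows from Hölder continuity, since only $\rho\le2$ contributes. Thus $\kappa(k)=\Theta(k^{(1-a)/2})$, and Theorems 1 and 2 apply. ∎

### A.5 Proof of Lemma 5

Shift $\phi$ into $[0,R]$ and use the decomposition (2). Write each $f_Y$ as the difference of its positive and negative variation functions. These are nondecreasing, vanish at zero, are bounded by $R$, and are $\ell$-Lipschitz in $\ln\rho$. Apply Lemma 7 to each after dividing by $R$. Symmetrization and McDiarmid's inequality then give the bound, as in Section A.1. ∎
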